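# Exact Bias Rates for Nearest-Neighbor Matching on Learned Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Root-$n$ guarantees for nearest-neighbor matching on flexibly learned scores have been sufficient conditions, built on a Lipschitz score density. We determine the worst-case order of the bias, with and without regression adjustment, in every score dimension $d\ge2$ and for any number of matches up to a small fraction of the sample. We assume overlap, moment bounds, Hölder approximations to the odds and outcome functions, and a bounded, compactly supported score density that has enough local mass and is Hölder apart from jumps. The rate is sharp up to constants, except for a logarithmic gap in a borderline case. Outside that case it gives a necessary and sufficient condition for a centered normal limit. The familiar product of score errors is only one of six terms. Another is cubic in the roughness of the score density and survives in a randomized experiment with a linear outcome. Consequently, when the odds and outcome are smooth functions of three scores and the number of matches is fixed, raw matching is uniformly valid exactly when the density has Hölder exponent above $1/6$.

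## 1 Introduction

### 1.1 Background

Nearest-neighbor (NN) matching estimates a counterfactual mean by averaging, for each treated unit, the outcomes of the $M$ closest controls. Its bias grows with the number of matching variables, so the covariates are often replaced by a few estimated propensity scores (Rosenbaum and Rubin, 1983) and prognostic scores (Hansen, 2008). If the scores are fitted on a separate fold, any learner can be used. One then hopes that matching inherits the main property of double machine learning (Chernozhukov et al., 2018): valid inference whenever the product of the two score errors is $o(n^{-1/2})$.

A learner determines more than these two errors, however. It also determines the distribution of the scores, and hence who is matched to whom. An accurate learner need not produce a smooth score density. This paper measures what the roughness of that density costs.

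### 1.2 Related Work

Antonelli et al. (2018) and Yang and Zhang (2023) studied matching on both kinds of score under correctly specified candidate models. Jin and Zubizarreta (2025) used sample splitting to balance learned features by weighting. Our starting point is the Cross Matching procedure of Zhao and Jin (2026), which performs NN matching on $d$ cross-fitted scores. They give sufficient conditions for efficiency under Lipschitz score densities, show that raw matching can fail when $d=4$, and leave a complete characterization open.

A second line of work concerns the bias of matching on fixed covariates. Put $\rho=(M/n)^{1/d}$. For fixed $M$, Abadie and Imbens (2006) obtained the general bound $\rho$, and the order $\rho^2$ for smooth models whose treated support is interior to the control support. Viel et al. (2025) replaced the support restriction by geometric conditions, keeping a Lipschitz density. Viel (2026) treats unbounded supports and outcome functions with Hölder gradients. Lin et al. (2023) analyze diverging $M$ by viewing reuse counts as density-ratio estimates, and Sharpnack (2019) proves consistency without smoothness. Jin (2026) obtains root-$n$ balance for matching without replacement when $d\le3$. To our knowledge, the exact order of the bias for rough densities has not been determined, even when the scores have no error.

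Two questions therefore remain:

1. **How large is the bias of NN matching?** An answer should account jointly for score errors, smoothness, dimension and the number of matches.
2. **Which conditions does inference really require?** In particular, regularity of the score density could be either a convenience of the proofs or a necessity.

### 1.3 Our Contributions

We answer both questions over the classes defined in Section 2.3. The score density is bounded, has enough local mass, and is $\gamma$-Hölder apart from jumps. The odds and the outcome regression are close to $\alpha$- and $\beta$-Hölder functions of the scores.

1. **Matching upper and lower bounds.** Theorem 3.1 gives the worst-case bias of raw and adjusted matching, up to a logarithm in a borderline case. Without score errors, the raw bias has order $\rho^\kappa$, where
$$\kappa=\min\{2,\ \alpha+\beta,\ \beta+\gamma,\ 1+\alpha+\gamma,\ 1+3\gamma\}.$$
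Thus, for smooth odds and outcomes, the classical order $\rho^2$ holds if and only if $\gamma\ge1/3$. Bounded variation is also enough.

2. **A necessary and sufficient condition for inference.** Outside the borderline case, a centered normal limit holds uniformly exactly when this rate is $o(n^{-1/2})$. The product condition does not suffice, even after regression adjustment. A boundary effect also forces a stronger requirement on the prognostic score than the one stated by Zhao and Jin (2026).

3. **The role of dimension for a fixed law.** Let $M$ be fixed and the outcome regression be a Lipschitz function of the scores. In two dimensions, raw matching is valid for every nonatomic score law with bounded support. In three dimensions, for each $\gamma<1/6$, a single positive $\gamma$-Hölder density destroys root-$n$ consistency, even in a randomized experiment.

Section 2 describes the estimators and assumptions, Section 3 states the results, and Section 4 discusses them. Appendix A contains the proofs.

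## 2 Matching on Learned Scores

### 2.1 Problem Setup and Notation

Let $X$ be the covariates, $T\in\{0,1\}$ the treatment and $Y$ the outcome. Write $\mathbb E_a$ for expectation given $T=a$, and let $m_0(X)=\mathbb E[Y\mid X,T=0]$. Let $r_X$ be the density of the treated covariate law relative to the control law; it is proportional to the odds of treatment. The target is
$$\theta_0=\mathbb E_1[m_0(X)]=\mathbb E_0[r_X(X)m_0(X)].$$
Under unconfoundedness, the average treatment effect on the treated is $\mathbb E_1Y-\theta_0$.

We condition on the training fold and on the treatment indicators. The evaluation fold then consists of independent i.i.d. samples of $n$ controls and $n_1$ treated units. The score $S=s(X)\in\mathbb R^d$ is a fixed function of $X$, and $S=X$ gives ordinary covariate matching.

Write $\|q\|_{0,2}=(\mathbb E_0q^2)^{1/2}$ and $\delta_vq(x)=q(x+v)-q(x)$. For $s\in[0,1]$, the norm $\|q\|_{C^s}$ is $\sup|q|+\sup_{x,v}|\delta_vq(x)|/|v|^s$. For $s\in(1,2]$, it is $\sup|q|+\|\nabla q\|_{C^{s-1}}$. Exponent zero thus requires only boundedness. We write $B(x,t)$ for a Euclidean ball and $P_{1,n}$ for the average over treated units.

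### 2.2 Matching Estimators

Match each treated unit, with replacement, to its $M$ nearest controls in Euclidean score distance. Let $K_j$ count the uses of control $j$, and put $w_j=K_j/(n_1M)$. Given a regression function $\widehat g$ from the training fold, the raw and adjusted estimators are
$$\widehat\theta=\sum_{j=1}^nw_jY_j,\qquad \widehat\theta_{\rm RA}=P_{1,n}\widehat g(S)+\sum_{j=1}^nw_j\{Y_j-\widehat g(S_j)\}.$$
These are the fold-specific estimators of Zhao and Jin (2026). The adjustment is that of Abadie and Imbens (2011). The typical matching radius is of order
$$\rho=(M/n)^{1/d}.$$

### 2.3 Assumptions

Fix $d\ge2$, exponents $\alpha,\gamma\in[0,1]$ and $\beta\in[0,2]$, and a constant $\Lambda$ that is sufficiently large in terms of $d$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these quantities.

**Assumption 2.1** (Overlap and moments). We have $n/\Lambda\le n_1\le\Lambda n$, $r_X\le\Lambda$ and $|m_0|\le\Lambda$. The control residual $\varepsilon=Y-m_0(X)$ has conditional variance $\sigma^2(X)\ge1/\Lambda$ and conditional fourth moment at most $\Lambda$.

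**Assumption 2.2** (Score density). The control scores have a density $f\le\Lambda$ supported in $B(0,\Lambda)$. For every $x$ in the support and $t\le1$, $\int_{B(x,t)}f\ge t^d/\Lambda$. For every $v\in\mathbb R^d$,
$$\int_{\mathbb R^d}\big(|\delta_vf(x)|-\Lambda|v|^\gamma\big)_+\,dx\le\Lambda|v|.\tag{2.1}$$

**Assumption 2.3** (Score approximation). There are functions $r^\circ,g$ on $\mathbb R^d$ with $\|r^\circ\|_{C^\alpha}\le\Lambda$ and $\|g\|_{C^\beta}\le\Lambda$ such that
$$\|r_X-r^\circ(S)\|_{0,2}\le\epsilon_e,\qquad\|m_0-g(S)\|_{0,2}\le\epsilon_m.$$

With a suitable $\Lambda$, condition (2.1) holds for a $\gamma$-Hölder density on a set of finite perimeter. It holds with $\gamma=1$ for every density of bounded variation, and it is automatic when $\gamma=0$. The score-space assumption of Zhao and Jin (2026) falls under $\gamma=1$.

We use three classes of laws and score maps:

- $\mathcal P$ consists of those satisfying Assumptions 2.1–2.3.
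- $\mathcal P_{\rm RA}$ replaces the conditions on $g$ by $|\widehat g|\le\Lambda$ and $\|m_0-\widehat g(S)\|_{0,2}\le\epsilon_m$.
- $\mathcal P_{\rm CM}\subset\mathcal P$ has $(\alpha,\beta)=(1,2)$, with $\log r^\circ$ and $g$ each affine in one coordinate on the support.

The last class describes Cross Matching. One coordinate is a fitted propensity logit, another is a fitted prognostic score, and $\epsilon_e,\epsilon_m$ bound their errors.

## 3 Theoretical Results

### 3.1 Main Results

Put $\bar\epsilon_e=\epsilon_e+\rho^\alpha$ and $\bar\epsilon_m=\epsilon_m+\rho^\beta$, and define
$$\mathfrak B=\bar\epsilon_e\bar\epsilon_m+\rho^\gamma\bar\epsilon_m+\rho^{1+\gamma}\bar\epsilon_e+\rho^{1+3\gamma}+\rho^2+\big(\rho\wedge\rho^{1/2}\epsilon_m\big),\tag{3.1}$$
$$\mathfrak B_{\rm RA}=(\bar\epsilon_e+\rho^\gamma)\,\epsilon_m+\big(\rho\wedge\rho^{1/2}\epsilon_m\big).\tag{3.2}$$
When $\epsilon_e=\epsilon_m=0$, we have $\mathfrak B\asymp\rho^\kappa$, with $\kappa$ as in Section 1.3. Call the exponents *borderline* if $\kappa=2$, $\beta>1$, and one of $\alpha+\beta$, $\beta+\gamma$, $1+\alpha+\gamma$ equals $2$. The exponents of $\mathcal P_{\rm CM}$ are never borderline.

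**Theorem 3.1** (Exact order of the bias). *There is $c_0>0$ such that the following hold for all $1\le M\le c_0n$ and $\epsilon_e,\epsilon_m\in[0,1]$.*

*(a) **Raw matching.** If the exponents are not borderline,*
$$\sup_{\mathcal P}|\mathbb E\widehat\theta-\theta_0|\asymp\mathfrak B.$$
*For borderline exponents the lower bound is unchanged, and the upper bound gains the term $\rho^2\log(1/\rho)$. Over $\mathcal P_{\rm CM}$, the supremum is at least $c\mathfrak B-C\rho^2$.*

*(b) **Regression-adjusted matching.** For all exponents,*
$$\sup_{\mathcal P_{\rm RA}}|\mathbb E\widehat\theta_{\rm RA}-\theta_0|\asymp\mathfrak B_{\rm RA}.$$

*(c) **Variance.** Both estimators have variance $O(1/n)$, uniformly over their classes.*

The first term of (3.1) extends the product condition. The second and third are interactions of the score density with the outcome and with the odds. The fourth is produced by the density alone, and the fifth is the classical curvature bias. The last comes from the boundary of the support and from jumps of the density.

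If the score density is only bounded above and below ($\gamma=0$), then $\mathfrak B_{\rm RA}\asymp\epsilon_m$ even when $\epsilon_e=0$. In the worst case, an exact propensity score then gives no improvement in order over the regression learner alone.

For inference, let $\sigma_n^2=n_1^{-1}\operatorname{Var}\{m_0(X)\mid T=1\}+\mathbb E\sum_jw_j^2\sigma^2(X_j)$, which is of order $1/n$. We ask whether
$$(\widehat\theta-\theta_0)/\sigma_n\rightsquigarrow N(0,1).\tag{3.3}$$
Below, $M$, $\epsilon_e$, $\epsilon_m$ and the law may all depend on $n$.

**Theorem 3.2** (Asymptotic normality and efficiency). *Suppose $M/n\to0$.*

*(a) **Characterization.** For non-borderline exponents, (3.3) holds along every sequence in $\mathcal P$ if and only if $\sqrt n\,\mathfrak B\to0$. For borderline exponents this condition is necessary, and it is sufficient together with $\sqrt n\rho^2\log(1/\rho)\to0$. For all exponents, the analogue of (3.3) for $\widehat\theta_{\rm RA}$ holds along every sequence in $\mathcal P_{\rm RA}$ if and only if $\sqrt n\,\mathfrak B_{\rm RA}\to0$.*

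*(b) **Standard errors.** Let $\widehat m$ be a uniformly bounded training-fold estimate with $\|\widehat m-m_0\|_{0,2}\to0$. Then $\sigma_n^2$ may be replaced by*
$$n_1^{-1}\{P_{1,n}\widehat m^2-(P_{1,n}\widehat m)^2\}+\sum_jw_j^2\{Y_j-\widehat m(X_j)\}^2.$$

*(c) **Efficiency.** Under the sufficient conditions in (a), suppose also that $M\to\infty$ and $\bar\epsilon_e+\rho^\gamma\to0$. Then the error of the corresponding estimator has the efficient expansion*
$$P_{1,n}m_0-\theta_0+\frac1n\sum_jr_X(X_j)\varepsilon_j+o_p(n^{-1/2}).$$

**Corollary 3.3** (Cross Matching). *Suppose $d=2$ and $M^2/n\to0$, or $d=3$ and $M^4/n\to0$. Then (3.3) holds along every sequence in $\mathcal P_{\rm CM}$ if and only if*
$$\epsilon_e\epsilon_m+\rho^{\gamma\wedge(1/2)}\epsilon_m+\rho^{1+\gamma}\epsilon_e+\rho^{1+3\gamma}=o(n^{-1/2}).\tag{3.4}$$

For $\gamma=1$ and fixed $M$, (3.4) is the product condition together with $\epsilon_m=o(n^{-1/4})$ when $d=2$, or $\epsilon_m=o(n^{-1/3})$ when $d=3$.

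### 3.2 Dimension and Practical Implications

With fixed $M$ and $\epsilon_e=\epsilon_m=0$, Theorem 3.2 says that raw matching is uniformly valid exactly when $\kappa>d/2$.

| Dimension | Necessary and sufficient condition for (3.3) over $\mathcal P$ |
|---|---|
| $d=2$ | $\alpha+\beta>1$, $\ \beta+\gamma>1$ and $\gamma>0$ |
| $d=3$ | $\alpha+\beta>3/2$, $\ \beta+\gamma>3/2$, $\ \alpha+\gamma>1/2$ and $\gamma>1/6$ |
| $d\ge4$ | never |

The exponent $1+3\gamma$ has a simple source. Matches are displaced toward higher density. For a sinusoidal density these displacements cancel, but for a sawtooth they leave a net drift. The parts of the drift that are linear and quadratic in the amplitude $a$ vanish by symmetry. A sawtooth of wavelength $\rho$ therefore contributes $\rho a^3$, and $\gamma$-Hölder continuity permits $a\asymp\rho^\gamma$. A similar cubic flux produces Onsager's exponent $1/3$ in fluid mechanics, and our commutator bound is modeled on that of Constantin et al. (1994).

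The next result shows what remains when the law does not vary with $n$.

**Proposition 3.4** (Fixed laws).

*(a) Let $d=2$, and fix $M$, the law and the score map. Suppose that Assumption 2.1 holds, that the control score law is nonatomic with bounded support, and that $m_0=g(S)$ with $g$ Lipschitz. Then (3.3) holds. No density is required.*

*(b) Let $d\ge2$, $0<\gamma<1/3$ and $M=M_n=o(n)$. There is a fixed $\gamma$-Hölder density on $[0,1]^d$, with values in $[1/2,3/2]$, such that for $S=X$, $r_X\equiv1$ and $m_0(x)=x_d$,*
$$\mathbb E\widehat\theta-\theta_0\ge\rho^{1+3\gamma+o(1)}$$
*along a subsequence. For $d=3$, fixed $M$ and $\gamma<1/6$, the estimator is not root-$n$ consistent.*

Part (a) covers matching on the true propensity and prognostic scores under its stated conditions, because $g$ is then a coordinate. Estimating the scores can change the conclusion, even when their density is constant.

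**Proposition 3.5** (A boundary example). *Let $d=2$ and $M=\lceil n^{1/4}\rceil$. There are a fixed law and a sequence of candidate scores for which the propensity candidate is exact, the control scores are uniform on the unit square, and the prognostic error is of order $\rho^{1/2}$, but $\sqrt n\,|\mathbb E\widehat\theta-\theta_0|\asymp\sqrt M$.*

This example satisfies the condition $\rho\epsilon_m=o(n^{-1/2})$ in Theorem 3.1(b)(i) of Zhao and Jin (2026), so that statement needs to be strengthened to (3.4). Their proof bounds the error of the mean matching weight by $C\rho$ everywhere. Within distance $\rho$ of the boundary, that error is of order one.

## 4 Discussion

The bias of NN matching depends on three functions: the odds, the outcome regression and the score density. The first two enter through errors that a learner is trained to reduce. The density is usually not controlled in training, yet it can determine the rate. Regression adjustment removes the cubic drift but retains the interaction $\rho^\gamma\epsilon_m$. On the positive side, much less than Lipschitz continuity is needed, and densities of bounded variation have the same worst-case rate as Lipschitz ones.

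Several questions remain. The local mass condition excludes densities that vanish at the edge of their support, and the dimension is fixed. We have not decided whether the logarithm in the borderline case is necessary. It would also be useful to know whether the cubic law governs matching without replacement, where one match affects the availability of others.

## A Proofs

From now on, $x$ and $x'$ are points of the score space, and $v_d$ is the volume of the unit ball. Let $A_tq(x)$ and $\bar A_tq(x)$ be the averages of $q$ over the ball and the sphere of radius $t$ around $x$. For bounded $q$, the function $A_tq$ is Lipschitz, and almost everywhere
$$\nabla A_tq(x)=\frac d{t^2}\operatorname*{avg}_{|z|=t}\,z\,\delta_zq(x).\tag{A.1}$$

### A.1 Proof of Theorem 3.1: Upper Bounds

Let $r(S)=\mathbb E_0[r_X\mid S]$ and $\mu(S)=\mathbb E_0[m_0\mid S]$. The treated scores have density $rf$. By Jensen's inequality, $\|r-r^\circ\|_{0,2}\le\epsilon_e$ and $\|\mu-g\|_{0,2}\le\epsilon_m$.

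Put $F(x,t)=\int_{B(x,t)}f$ and $I_u(x,x')=\mathbf 1\{F(x,|x-x'|)<u\}$. Define
$$\ell_u(x;q)=\frac1u\int I_u(x,x')\{q(x')-q(x)\}f(x')\,dx',\qquad b_u(r,q)=\int r f\,\ell_u(\cdot\,;q).$$
Finally, let $B(r,q)=\mathbb E\,b_V(r,q)$, where $V\sim{\rm Beta}(M+1,n-M)$. For fixed $f$, this is bilinear in $(r,q)$.

**Lemma A.1** (Balls of fixed mass). *We have*
$$\mathbb E\widehat\theta-\theta_0=B(r,\mu)-\mathbb E_0[(r_X-r)(m_0-\mu)].$$
*For $\widehat\theta_{\rm RA}$, replace $B(r,\mu)$ by $B(r,\mu-\widehat g)$. Moreover, $\mathbb EV^{k/d}\asymp\rho^k$ for each fixed $k>0$, and $\mathbb EV^{-1}=n/M$.*

*Proof.* For fixed $x$, the variables $F(x,|x-S_j|)$ are i.i.d. uniform, so their $(M+1)$st order statistic has the law of $V$. Given that it equals $u$, the $M$ nearest scores, in random order, are i.i.d. with density $I_u(x,\cdot)f/u$. Hence $\mathbb E\widehat\theta=\int r\mu f+B(r,\mu)$. Subtract $\theta_0=\mathbb E_0[r_Xm_0]$. For the adjusted estimator, apply this to $Y-\widehat g(S)$.

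The moment claims follow from $\mathbb EV^k=\prod_{i=1}^k(M+i)/(n+i)$ for integer $k$, Hölder's inequality, and the Beta integral. □

The covariance in Lemma A.1 is the projection error of Zhao and Jin (2026), and it is at most $\epsilon_e\epsilon_m$ in absolute value. It remains to bound $b_u$. Fix $u\in(0,1)$ and put $h=u^{1/d}$.

Assumption 2.2 gives a constant $C_0$ with $F(x,t)\ge(t/C_0)^d\wedge1$ for all $x$ in the support. For all $x\in\mathbb R^d$ and $b\ge0$, define
$$R(x)=\sup\{t\le C_0h:F(x,t)<u\},\qquad\varphi(b)=h\min\{(v_db)^{-1/d},C_0\},$$
$$\Omega(x)=h^{-d}\int_{|z|\le3C_0h}|\delta_zf(x)|\,dz.$$

**Lemma A.2** (Matching radius). *The function $\Omega$ vanishes outside a fixed ball, and*
$$\Omega\le Ch^\gamma+\zeta,\qquad\text{where }0\le\zeta\le C\text{ and }\textstyle\int\zeta\le Ch.\tag{A.2}$$
*If $|x'-x|\le2C_0h$ and $t\le C_0h$, then*
$$|F(x',t)-v_dt^df(x)|\le u\,\Omega(x),\qquad|R(x')-\varphi(f(x))|\le Ch\,\Omega(x).\tag{A.3}$$

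*Proof.* Averaging (2.1) over $z$ gives (A.2). The first bound in (A.3) holds because $B(x',t)\subset B(x,3C_0h)$.

By the definition of $R$, we have $R(x')=\varphi(A_{R(x')}f(x'))$, whether or not the truncation is active. Since $f\le\Lambda$, we also have $R\ge ch$. The first bound then gives $|A_{R(x')}f(x')-f(x)|\le C\Omega(x)$. The second follows because $\varphi$ is $Ch$-Lipschitz. □

In particular, $\int\Omega\lesssim h^\gamma$. Similarly, $\|\delta_vf\|_1\lesssim|v|^\gamma$ for bounded $v$.

**Lemma A.3** (Symmetrization). *Let $q$ be bounded, with $|q(x')-q(x)|\le\bar q(x)+\bar q(x')$ whenever $|x-x'|\le C_0h$. Then*
$$|b_u(r,q)|\lesssim(\epsilon_e+h^\alpha+h^\gamma)\|\bar q\|_{0,2}+\int\bar q\,\zeta f.$$

*Proof.* Exchanging $x$ and $x'$ gives
$$2u\,b_u(r,q)=\iint\{q(x')-q(x)\}\{r(x)I_u(x,x')-r(x')I_u(x',x)\}f(x)f(x')\,dx\,dx'.$$
The absolute value of the second brace is symmetric in $(x,x')$. Therefore
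$$|b_u(r,q)|\le\frac1u\iint_{|x-x'|\le C_0h}\bar q(x)\big\{|r(x)-r(x')|+\Lambda|I_u(x,x')-I_u(x',x)|\big\}f(x)f(x')\,dx\,dx'.$$
The kernel $u^{-1}\mathbf 1\{|x-x'|\le C_0h\}$ is symmetric and has bounded integrals against $f$, so it defines a bounded operator on $L^2(f)$. Writing $r=r^\circ+(r-r^\circ)$ bounds the first part by $C(h^\alpha+\epsilon_e)\|\bar q\|_{0,2}$.

If the two indicators differ, (A.3) gives $|F(x,|x-x'|)-u|\le2u\Omega(x)$. When $x'$ has density $f$, this event has probability at most $4u\Omega(x)$. Now apply (A.2). □

For smoother outcomes we use the telescoping argument of Young (1936). Put $\Upsilon_\sigma(t)=1+t^{\sigma-1}$ for $\sigma\ne1$, and $\Upsilon_1(t)=\log(e+1/t)$.

**Lemma A.4** (Integration by parts for rough functions). *Let $s,s'\in[0,1]$, $0<t\le C_0$, and $(p,p')=(1,\infty)$ or $(\infty,1)$. Let $a$ be bounded and $H$ be bounded and Lipschitz, with compact support for the one measured in $L^1$. Suppose that, for $|v|\le1$,*
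$$\|a\|_p\le1,\qquad\|\delta_va\|_p\le|v|^s,\qquad\|\delta_vH\|_{p'}\le|v|(|v|\vee t)^{s'-1}.$$
*Then $|\int a\,\partial_iH|\lesssim\Upsilon_{s+s'}(t)$.*

*Proof.* Let $D_\lambda=\lambda^{-1}\delta_{\lambda e_i}$. Then $\|D_\lambda H\|_{p'}\le(\lambda\vee t)^{s'-1}$, and $\int aD_\lambda H\to\int a\,\partial_iH$ as $\lambda\to0$. This settles the case $s=0$.

For $s>0$, use $D_{2\lambda}H-D_\lambda H=\frac12\delta_{\lambda e_i}D_\lambda H$ and move the difference onto $a$:
$$\Big|\int a\,(D_{2\lambda}H-D_\lambda H)\Big|\le\tfrac12\lambda^s(\lambda\vee t)^{s'-1}.$$
Sum over $\lambda=2^{-k}$, $k\ge1$, and add $|\int aD_1H|\le1$. □

**Lemma A.5** (Smooth outcomes). *Let $\beta\in(1,2]$ and $s=\alpha\wedge(\beta-1)$. Then*
$$|b_u(r,g)|\lesssim\epsilon_e(h^\beta+h^{1+\gamma})+h^2\Upsilon_{\beta-1+\alpha\wedge\gamma}(h)+h^2\Upsilon_{s+\gamma}(h)+h^{1+3\gamma}.$$

*Proof.* *Step 1: local expansion.* On the support, $\ell_u(x;g)=u^{-1}\int_{|z|<R(x)}f(x+z)\delta_zg(x)\,dz$. Write $f(x+z)=f(x)+\delta_zf(x)$.

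In the first part, the sphere averages of $\delta_zg$ are $O(h^\beta)$, so (A.3) lets us replace $R(x)$ by $\varphi(f(x))$. In the second part, use $\delta_zg=\nabla g\cdot z+O(h^\beta)$ and (A.1). This gives $\ell_u=\ell_1+\ell_2+O(h^\beta\Omega)$, where
$$\ell_1=\frac{f(x)}u\int_{|z|<\varphi(f(x))}\delta_zg(x)\,dz,\qquad\ell_2=\frac{v_d}u\int_0^{R(x)}t^{d+1}\,\nabla g\cdot\nabla A_tf\,dt.\tag{A.4}$$
We have $|\ell_1|\lesssim h^\beta$ and $|\ell_2|\lesssim h\Omega$. Since $r-r^\circ$ is bounded, (A.2) yields
$$|b_u(r-r^\circ,g)|\lesssim\epsilon_e(h^\beta+h^{1+\gamma})+h^2.$$
The remainder $O(h^\beta\Omega)$ contributes $O(h^{\beta+\gamma})$ to $b_u(r^\circ,g)$. It remains to bound $\int r^\circ f\ell_1$ and $\int r^\circ f\ell_2$.

*Step 2: curvature.* By (A.1), $\partial_\tau\bar A_\tau g=(\tau/d)\operatorname{div}A_\tau\nabla g$. Integrating twice gives
$$\int r^\circ f\ell_1=\int_0^{C_0h}\frac\tau d\int a_\tau\operatorname{div}(A_\tau\nabla g)\,dx\,d\tau,\qquad a_\tau=r^\circ f^2\,\frac{v_d\{\varphi(f)^d-\tau^d\}_+}u.$$
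The function $a_\tau$ is $r^\circ$ times a uniformly Lipschitz function of $f$ that vanishes at zero. Hence $\|\delta_va_\tau\|_1\lesssim|v|^{\alpha\wedge\gamma}$. Also, $\|\delta_vA_\tau\nabla g\|_\infty\lesssim|v|(|v|\vee\tau)^{\beta-2}$ by (A.1). Lemma A.4 bounds the display by $Ch^2\Upsilon_{\beta-1+\alpha\wedge\gamma}(h)$.

*Step 3: the gradient part of the drift.* Put $\mathbf a=r^\circ\nabla g$, which has bounded $C^s$ norm, and $G_t=A_tf$. Then
$$\int r^\circ f\ell_2=\frac{v_d}u\int_0^{C_0h}t^{d+1}\int\{G_t+(f-G_t)\}\,\mathbf 1\{t<R\}\,\mathbf a\cdot\nabla G_t\,dx\,dt.$$
For $t<C_0h$, the event $t<R$ is the event $G_t<u/(v_dt^d)$. Therefore, almost everywhere,
$$G_t\mathbf 1\{t<R\}\nabla G_t=\nabla H_t,\qquad H_t=\tfrac12\{G_t\wedge u/(v_dt^d)\}^2.\tag{A.5}$$
By (A.1), $\|\delta_vH_t\|_1\lesssim\|\delta_vG_t\|_1\lesssim|v|(|v|\vee t)^{\gamma-1}$. Lemma A.4 shows that this part contributes at most $Ch^2\Upsilon_{s+\gamma}(h)$.

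*Step 4: the commutator.* Put $\mathbf c_t=\mathbf 1\{t<R\}\mathbf a$ and $Q_t(z,z')=\int\mathbf c_t\,\delta_zf\,\delta_{z'}f\,dx$. By (A.1) and the symmetry $(z,z')\mapsto(-z,-z')$,
$$\int(f-G_t)\,\mathbf c_t\cdot\nabla G_t\,dx=-\frac d{2t^2}\operatorname*{avg}_{|z|=t,\ |z'|\le t}z\cdot\{Q_t(z,z')-Q_t(-z,-z')\}.$$
Let $\Xi_{v,w}(x)=\{f(x+v)-f(x+w)\}^2$. Then
$$2\,\delta_zf\,\delta_{z'}f=\Xi_{0,z}+\Xi_{0,z'}-\Xi_{z,z'},\qquad\Xi_{-v,-w}(x)=\Xi_{v,w}(x-v-w).$$
Hence $|Q_t(z,z')-Q_t(-z,-z')|$ is at most a sum of three terms $\int|\delta_{v+w}\mathbf c_t|\,\Xi_{v,w}$ with $|v|,|w|\le t$.

By (2.1), $\Xi_{v,w}$ is at most $Ch^{2\gamma}$ plus a function with integral $O(h)$, and it vanishes outside a fixed ball. By (A.3),
$$|\delta_{v+w}\mathbf c_t(x)|\lesssim h^s+\mathbf 1\{|t-\varphi(f(x))|\le Ch\Omega(x)\}.$$
The right side does not involve $v$ or $w$. Its integral over $t\le C_0h$ and over the fixed ball is $O(h^{1+s}+h^{1+\gamma})$. Since $t^d\lesssim u$, the commutator contributes at most
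$$C\{h^2+h^{1+2\gamma+s}+h^{1+3\gamma}\}.$$
The first two terms are $O(h^2\Upsilon_{s+\gamma}(h))$. □

**Completion of the upper bounds.** Apply Lemma A.3 to $q=\mu-g$ with $\bar q=|q|$. Boundedness of $q$ and the Cauchy–Schwarz inequality give
$$|b_u(r,\mu-g)|\lesssim(\epsilon_e+h^\alpha+h^\gamma)\epsilon_m+(h\wedge h^{1/2}\epsilon_m).$$
The same bound holds with $\widehat g$ in place of $g$, which proves the upper bound in (b) after averaging over $V$.

If $\beta\le1$, Lemma A.3 with $\bar q=Ch^\beta$ gives $|b_u(r,g)|\lesssim(\epsilon_e+h^\alpha+h^\gamma)h^\beta$. If $\beta>1$, use Lemma A.5. Averaging over $V$ by Lemma A.1 proves the upper bound in (a).

A logarithm appears only when an index of $\Upsilon$ equals one. It is averaged using $\log(e+1/h)\le\log(e+1/\rho)+\rho/h$, and it is absorbed by $\rho^\kappa$ if $\kappa<2$. □

### A.2 Proof of Theorem 3.1: Lower Bounds

Take $S=X\in[0,1]^d$, and let $Y-m_0(X)$ be an independent random sign. The bias is then $B(r,\mu)$. Write $y=x_d$. The base functions, extended smoothly off the cube, are
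$$r_*(x)=e^{x_1}/(e-1),\qquad g_*(x)=y.$$
The lemmas below also hold with $r_*\equiv1$. They are unchanged on a box with sides bounded above and below, so coordinate-wise standardization of the scores does not affect them.

**Lemma A.6** (Boundary layer). *Let $f=1$ on the cube and let $\psi=\psi(y)\ge0$ be bounded. There are $c,\eta_0>0$ such that, for small $\rho$:*

*(i) if $\psi$ vanishes for $y>\eta_0\rho$, then $B(r_*,\psi)\le-c\int_0^1\psi$;*

*(ii) if $\psi$ vanishes outside $[1/4,3/4]$, then $|B(r_*,\psi)|\lesssim\rho\int_0^1\psi$.*

*Proof.* We have $b_u(r_*,\psi)=\int\psi\,(\omega_u-r_*)$, where $\omega_u(x')=u^{-1}\int_{[0,1]^d}r_*(x)I_u(x,x')\,dx$ is bounded. Let $\mathbb H=\{y\ge0\}$, and define
$$W(\tau)=\operatorname{vol}\big\{x\in\mathbb H:\operatorname{vol}\big(B(x,|x-\tau e_d|)\cap\mathbb H\big)<1\big\}.$$
This function is bounded and equals one for large $\tau$.

If $x'$ is farther than $2C_0h$ from every face except $\{y=0\}$, scaling gives $\omega_u(x')=r_*(x')W(y'/h)+O(h)$. On each slice with $y'\le3/4$, the other points have measure $O(h)$. Hence
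$$b_u(r_*,\psi)=\int_0^1\psi(y)\{W(y/h)-1+O(h)\}\,dy.$$
For $y\ge1/4$ the brace is $O(h)$, which proves (ii).

For $x$ in the interior of $\mathbb H$, the fraction $\vartheta$ of $B(x,|x|)$ lying in $\mathbb H$ depends only on the direction of $x$ and exceeds $1/2$. Fatou's lemma and polar coordinates give
$$\limsup_{\tau\downarrow0}W(\tau)\le\operatorname*{avg}_{\text{directions in }\mathbb H}\frac1{2\vartheta}<1.$$
Since $\mathbb EV^{-1}=n/M$, Markov's inequality gives $\mathbb P(V\le\delta M/n)\le\delta$. Thus $\mathbb EW(y/V^{1/d})\le1-2c$ for $y\le\eta_0\rho$, if $\eta_0$ is small. This proves (i). □

Next we compute $\ell_u$ for periodic densities on $\mathbb R^d$. Put $R_0=(u/v_d)^{1/d}$ and $\nu=\lambda R_0$, and let $\langle\cdot\rangle$ denote the average over a period in $y$. The operators $A=A_{R_0}$ and $\bar A=\bar A_{R_0}$ multiply a sinusoid of frequency $\lambda$ by $j(\nu)$ and $\bar j(\nu)$, respectively. For all $\nu\ge0$,
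$$j(\nu)=1-\frac{\nu^2}{2(d+2)}+O(\nu^4),\qquad j'(\nu)=-\frac\nu{d+2}+O(\nu^3),\qquad\bar j(\nu)=1-\frac{\nu^2}{2d}+O(\nu^4).$$

**Lemma A.7** (Oscillating densities). *Let $f=1+ap$ with $0\le a\le1/4$, and write $\ell=\ell_u(\cdot\,;q)$.*

*(i) If $a=0$ and $q=\cos\lambda y$, then $\langle q\,\ell\rangle=-\frac12\{1-j(\nu)\}$.*

*(ii) If $p=q=\cos\lambda y$, then $\langle f\ell\rangle=\frac a2j(\nu)\{1-\bar j(\nu)\}+O\{a^2\nu(1+\nu)\}$.*

*(iii) If $p=\cos\lambda y$ and $q=y$, then $\langle f\ell\sin\lambda y\rangle=\frac a2R_0j'(\nu)+O\{a^2R_0(1+\nu)\}$.*

*(iv) If $p=\cos\lambda y+\sin2\lambda y$ and $q=y$, then*
$$\langle f\ell\rangle=\frac{a^3R_0\nu}{4d}\,j(\nu)\{j(\nu)-j(2\nu)\}+O\{a^4R_0\nu(1+\nu)\}.$$

*Proof.* The radius solves $R=R_0(1+aA_Rp)^{-1/d}$, and $|A_Rp-Ap|\lesssim\lambda|R-R_0|$. Hence
$$R-R_0=O(aR_0),\qquad R-R_0=-\frac{aR_0}dAp+O\{a^2R_0(1+\nu)\}.\tag{A.6}$$
Split the integral defining $\ell$ at radius $R_0$. The shell between $R_0$ and $R$ contributes $-a(Ap)(\bar Aq-q)$ to first order. Therefore
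$$\ell=Aq-q+a\{A(pq)-(Ap)(\bar Aq)\}+O\{a^2(1+\nu)R_0\operatorname{Lip}(q)\}.$$
Part (i) follows at once.

In (ii), the zeroth-order term of $\langle f\ell\rangle$ vanishes. The coefficient of $a$ is $\frac12(j-1)+\frac12-\frac12j\bar j=\frac12j(1-\bar j)$.

In (iii), $Aq=\bar Aq=q$ and $A(pq)-qAp=R_0j'(\nu)\sin\lambda y$.

For (iv), linearity of $q$ makes $\ell=\ell_2$ in (A.4). By (A.5), the part with $G_t$ in place of $f$ is a derivative and averages to zero. With primes denoting derivatives in $y$, this leaves
$$\langle f\ell\rangle=\frac{a^2v_d}u\Big\langle\int_0^Rt^{d+1}(p-A_tp)(A_tp)'\,dt\Big\rangle.$$
For each fixed $t$, $\langle(p-A_tp)(A_tp)'\rangle=0$ by orthogonality of sines and cosines. The lower limit may therefore be changed to $R_0$.

For $t\asymp R_0$, the integrand is $O(R_0^{d+1}\lambda)$ and its $t$-derivative is $O\{R_0^d\lambda(1+\nu)\}$. Now (A.6) gives, with the stated error,
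$$\langle f\ell\rangle\approx-\frac{a^3R_0^2}d\big\langle Ap\,(p-Ap)(Ap)'\big\rangle=\frac{a^3R_0^2}{2d}\big\langle p'(Ap)^2\big\rangle.$$
Finally, $Ap=j(\nu)\cos\lambda y+j(2\nu)\sin2\lambda y$, so $\langle p'(Ap)^2\rangle=\frac\lambda2j(\nu)\{j(\nu)-j(2\nu)\}$. □

Choose $\lambda\in2\pi\mathbb N$ with $\eta\le\lambda\rho\le2\eta$. This is possible when $\rho$ is small. By Lemma A.1, $\mathbb E\nu^k\asymp\eta^k$ and $\mathbb ER_0\nu^k\asymp\rho\eta^k$ when $u=V$.

First fix $\eta$ small, so that the leading Taylor terms of $j$, $j'$ and $\bar j$ dominate after averaging. Then put $a=a_0\rho^\gamma$, with $a_0$ a small multiple of $\eta^2$, so that the errors in Lemma A.7 are dominated too. The expectations of the four quantities in that lemma then have absolute values at least constant multiples of
$$1,\qquad\rho^\gamma,\qquad\rho^{1+\gamma},\qquad\rho^{1+3\gamma},\tag{A.7}$$
and the last expectation is positive.

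Restricted to the cube, each $f$ is a probability density satisfying Assumption 2.2. The restriction changes $\ell_u$ only within $C_0h$ of the boundary, a set of volume $O(h)$. After averaging, this causes an error $O(\rho)$ in cases (i) and (ii), and $O(\rho^2)$ in cases (iii) and (iv). The factor $r_*(x_1)$ integrates to one.

**Completion of the lower bounds.** Let $\mathfrak S$ be the supremum in (a). Suppose all four pairs $(r_*\pm\xi,\ g_*\pm\psi)$ define laws in $\mathcal P$. By bilinearity, each of $B(r_*,g_*)$, $B(\xi,g_*)$, $B(r_*,\psi)$ and $B(\xi,\psi)$ is then at most $\mathfrak S$ in absolute value.

*Boundary.* Take $f=1$, and let $\psi$ be a smooth bump of width $\eta_0\rho$ at $y=0$. Its height may be $c(1\wedge\epsilon_m\rho^{-1/2})$, by counting it as score error. It may also be $c\rho^\beta$, by including it in $g$. Lemma A.6(i) gives
$$\mathfrak S\gtrsim(\rho\wedge\rho^{1/2}\epsilon_m)+\rho^{1+\beta}\gtrsim\rho\,\bar\epsilon_m.\tag{A.8}$$

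*Curvature.* Take $f=1$ and $\xi=\psi$ equal to a fixed small nonzero smooth function with mean zero and compact support inside the cube. Taylor expansion gives $b_u(\xi,\xi)=-R_0^2\|\nabla\xi\|_2^2/\{2(d+2)\}+O(h^3)$. Hence $\mathfrak S\gtrsim\rho^2$.

*Oscillations.* A sinusoid of frequency $\lambda$ is admissible as $\psi$ with amplitude $c\bar\epsilon_m$. The part $c\rho^\beta$ belongs to $g$, and the rest is score error. Likewise, it is admissible as $\xi$ with amplitude $c\bar\epsilon_e$, provided $\int\xi f=0$. This holds for the cosine in (i) and the sine in (iii). For small $\rho$, the four cases of (A.7) show that $\mathfrak S$ is at least each of
$$c\,\bar\epsilon_e\bar\epsilon_m,\qquad c\rho^\gamma\bar\epsilon_m-C\rho\,\bar\epsilon_m,\qquad c\rho^{1+\gamma}\bar\epsilon_e-C\rho^2,\qquad c\rho^{1+3\gamma}-C\rho^2.$$
The subtracted terms were already shown to be $O(\mathfrak S)$. Therefore $\mathfrak S\gtrsim\mathfrak B$.

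For $\mathcal P_{\rm CM}$, keep $r^\circ=r_*$ and $g=g_*$, use only the score-error parts of the perturbations, and omit the curvature example. When $(\alpha,\beta)=(1,2)$, every omitted term of $\mathfrak B$ is $O(\rho^2+\rho\epsilon_m)$, and (A.8) still covers $\rho\epsilon_m$. This gives the bound $c\mathfrak B-C\rho^2$.

For (b), take $\widehat g=g_*$ and use only the score-error part of $\psi$. The boundary example and cases (i) and (ii) give every term of $\mathfrak B_{\rm RA}$. □

### A.3 Proofs of Theorem 3.1(c), Theorem 3.2 and Corollary 3.3

Put $\mathcal D(q)=\sum_jw_jq(X_j)-P_{1,n}q$. Following Abadie and Imbens (2006), write
$$\widehat\theta-\theta_0=(P_{1,n}m_0-\theta_0)+\sum_jw_j\varepsilon_j+\mathcal D(m_0).\tag{A.9}$$
For $\widehat\theta_{\rm RA}$, the last term is $\mathcal D(m_0-\widehat g)$. In both cases its mean is the bias.

We use the following form of the Efron–Stein inequality (Boucheron et al., 2013, Section 3.1). If $Z$ is a function of independent variables and $Z_k$ does not depend on the $k$th, then $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$.

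**Lemma A.8** (Reuse counts and fluctuations). *Suppose Assumption 2.1 holds, the score law is nonatomic, and distance ties have probability zero. Let $\mathcal W=\sum_jw_j^2\sigma^2(X_j)$.*

*(i) For every fixed integer $k\ge1$, $\mathbb E[K_j^k\mid X_j]\lesssim M^k$. The same holds for the counts $K_j^+$ based on $M+1$ neighbors.*

*(ii) Let $O_i$ be the range of $q$ over treated unit $i$ and its $M+1$ nearest controls. Then $\operatorname{Var}\mathcal D(q)\lesssim(\mathbb EO_1^4)^{1/2}/n$.*

*(iii) We have $\mathbb E\mathcal W\asymp1/n$ and $\operatorname{Var}(n\mathcal W)\lesssim n^{-1/2}$.*

*Proof.* (i) As in Stone (1977), cover $\mathbb R^d$ by finitely many cones with apex $S_j$ and angular diameter below $\pi/3$. If a treated unit in a cone is matched to $j$, fewer than $M$ other controls in that cone are at least as close to $S_j$ as that unit is.

The control probability of this part of the cone is stochastically at most the $M$th smallest of $n-1$ uniform variables. Its treated probability is at most $\Lambda$ times as large. Binomial and Beta moments prove the claim.

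(ii) Dropping the summand of treated unit $i$ changes $\mathcal D(q)$ by at most $O_i/n_1$. Deleting control $j$ changes it by at most $(n_1M)^{-1}\sum_{i\to j}O_i$, where $i\to j$ means that $i$ is matched to $j$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\sum_j\Big(\sum_{i\to j}O_i\Big)^2\le\mathbb E\sum_j\sum_{i\to j}K_jO_i^2\le\Big(\mathbb E\sum_jK_j^3\Big)^{1/2}(n_1M\,\mathbb EO_1^4)^{1/2}.$$
By (i), this is $O\{nM^2(\mathbb EO_1^4)^{1/2}\}$. Apply the Efron–Stein inequality.

(iii) The first claim follows from (i) and $\sum_jw_j=1$. Let $K^*=\max_jK_j^+$, so that $K^*\gtrsim M$. Deleting any one unit changes the counts by $O(K^*)$ in total, and hence changes $\sum_jK_j^2\sigma^2(X_j)$ by $O(K^{*2})$. Moreover, $\mathbb EK^{*4}\le\{n\,\mathbb E(K_1^+)^8\}^{1/2}\lesssim n^{1/2}M^4$. The Efron–Stein inequality gives the second claim. □

**Proof of Theorem 3.1(c).** Each term of (A.9) has variance $O(1/n)$, by Lemma A.8 and the boundedness of $m_0$ and $\widehat g$. □

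**Proof of Theorem 3.2(a).** Assume the stated sufficient condition. By Theorem 3.1, the last term of (A.9) has mean $o(n^{-1/2})$.

Since $d\ge2$, we have $\rho\ge n^{-1/2}$. The boundary term of the rate therefore forces $\epsilon_m^2=o\{1/(n\rho)\}$, and so $M\epsilon_m^2=o(\rho^{d-1})\to0$. For raw matching, the term $\rho^{\beta+\gamma}$ also forces $\beta>0$.

Write $m_0=g(S)+\Delta$, where $\Delta$ is bounded. Lemma A.8(i) bounds the expected sum of $\Delta^2$ over a treated unit and its $M+1$ neighbors by $CM\epsilon_m^2$. The distance to those neighbors is stochastically at most $C_0V^{1/d}$. Hence, for $q=m_0$,
$$\mathbb EO_1^4\lesssim\rho^{4(\beta\wedge1)}+M\epsilon_m^2\to0.$$
For $q=m_0-\widehat g$, only the second term occurs. By Lemma A.8(ii), the last term of (A.9) is $o_p(n^{-1/2})$.

Given all covariates, $\sum_jw_j\varepsilon_j$ is a sum of independent centered variables with variance $\mathcal W$. Its Lyapunov ratio is $O(n^2\sum_jw_j^4)=O_p(1/n)$, and $n(\mathcal W-\mathbb E\mathcal W)\to_p0$. The first term of (A.9) is a function of the covariates and an average of bounded i.i.d. variables. Conditioning on the covariates therefore gives
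$$\mathbb E\exp\{it\sqrt n(\widehat\theta-\theta_0)\}=\exp(-t^2n\sigma_n^2/2)+o(1)$$
for every $t$. Since $n\sigma_n^2\asymp1$, this proves (3.3). The adjusted case is identical.

Conversely, suppose $\sqrt n\,\mathfrak B\not\to0$. Theorem 3.1 provides laws along a subsequence with $\sqrt n|\mathbb E\widehat\theta-\theta_0|\ge c$ and $n\operatorname{Var}\widehat\theta\le C$. Along a further subsequence, the ratio in (3.3) either diverges in probability, or is bounded in $L^2$ with mean converging to a nonzero limit. Both alternatives contradict (3.3). The same argument applies to $\widehat\theta_{\rm RA}$. □

**Proof of Theorem 3.2(b).** By Lemma A.8(i), replacing $\widehat m$ by $m_0$ changes $n$ times the variance estimate by $O_p(\|\widehat m-m_0\|_{0,2})$. The variable $n\sum_jw_j^2\{\varepsilon_j^2-\sigma^2(X_j)\}$ is centered with variance $O(1/n)$. Lemma A.8(iii) and the law of large numbers for the treated sample now show that the ratio of the estimate to $\sigma_n^2$ tends to one. □

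**Proof of Theorem 3.2(c).** As in Lin et al. (2023), it suffices to prove $\mathbb E\{nw_1-r_X(X_1)\}^2\to0$. Fourth moments are bounded by Lemma A.8(i), so convergence in $L^1$ is enough.

Let $\bar w(S_1)=\mathbb E[nw_1\mid S_1]$, so that $B(r,q)=\int(\bar w-r)qf$. Lemma A.3 with $q=\operatorname{sign}(\bar w-r)$ gives $\int|\bar w-r|f\lesssim\bar\epsilon_e+\rho^\gamma\to0$. Also, $\|r-r_X\|_{0,2}\le\epsilon_e\to0$.

Given the controls, $K_1$ is binomial with some success probability $\pi$, and $\mathbb E\pi=M/n$. Hence $\mathbb E|K_1-n_1\pi|\lesssim\sqrt M$.

Let $U,U'$ be independent ${\rm Beta}(M,n-M)$ variables. Given $S_1$, a point $x$ is matched to control 1 with probability $\mathbb P(U>v)$, where $v=F(x,|x-S_1|)$ is uniform. Integrating over $x$ gives
$$\mathbb E\big|\pi-\mathbb E[\pi\mid S_1]\big|\le2\int_0^1\mathbb P(U>v)\,\mathbb P(U\le v)\,dv=\mathbb E|U-U'|\lesssim\sqrt M/n.$$
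Thus $\mathbb E|nw_1-\bar w(S_1)|\lesssim M^{-1/2}\to0$. □

**Proof of Corollary 3.3.** The restrictions on $M$ say that $\sqrt n\rho^2\to0$. Since $\rho\ge n^{-1/2}$, condition (3.4) is then equivalent to $\sqrt n\,\mathfrak B\to0$ at $(\alpha,\beta)=(1,2)$. Sufficiency follows from Theorem 3.2. Necessity follows as above, using the lower bound $c\mathfrak B-C\rho^2$ over $\mathcal P_{\rm CM}$. □

### A.4 Proofs of Propositions 3.4 and 3.5

**Proof of Proposition 3.4(a).** A nonatomic law on the plane charges at most countably many circles, so distance ties have probability zero.

Let $R_M$ be the distance from a treated score to its $M$th neighbor. Cover the support by $O(t^{-2})$ disjoint cells of diameter at most $t$. Among $n+1$ control draws, at most $M$ per cell can have fewer than $M$ companions in their cell. Exchangeability and $r_X\le\Lambda$ give $\mathbb P(R_M>t)\le CM/(nt^2)$.

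Let $Z_n$ be $\sqrt n$ times the average of $g(S_j)-g(x)$ over the matches of a random treated score $x$. Its mean is $\sqrt n$ times the bias, and the tail bound makes it uniformly integrable.

Let $P$ be the control score law, and let $f$ be the density of its absolutely continuous part. By differentiation of measures (Rudin, 1987, Chapter 7) and Rademacher's theorem, $P$-almost every $x$ is of one of two types:

- $P(B(x,t))/t^2\to\infty$. Then $Z_n\to_p0$ given $x$.
- $f(x)>0$, $g$ is differentiable at $x$, and the total variation of $P-f(x)\operatorname{Leb}$ on $B(x,t)$ is $o(t^2)$. Then the points $\sqrt n(S_j-x)$ converge to a homogeneous Poisson process. Given $x$, $Z_n$ converges in law to the inner product of $\nabla g(x)$ with the mean of the $M$ points closest to the origin.

The limit law is symmetric in both cases, so $\mathbb EZ_n\to0$. The tail bound with $M+1$ in place of $M$ also gives $\mathbb EO_1^4\to0$. The normality argument of Section A.3 now applies. □

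**Proof of Proposition 3.4(b).** Let $p(t)=\cos t+\sin2t$, which vanishes at $\pi/2$, and take $\eta$ and $a_0$ as in (A.7). We choose consecutive intervals $J_k=[y_k,y_k+l_k]$, with $y_1=0$ and $l_1=1/4$, together with sample sizes $n_k$ and their radii $\rho_k$. On $J_k$, set
$$f=1+a_0\rho_k^\gamma\,p\{\lambda_k(y-y_k)+\pi/2\},\qquad\lambda_k\in(2\pi/l_k)\mathbb N,\quad\eta\le\lambda_k\rho_k\le2\eta.$$
Set $f=1$ elsewhere on the cube, and put $l_{k+1}=(l_k/2)\wedge\rho_k$.

Each perturbation has integral zero, vanishes at its endpoints and has uniformly bounded $\gamma$-Hölder norm. Hence $f$ is a $\gamma$-Hölder density with values in $[1/2,3/2]$.

Let $N_k$ be the Lipschitz constant of $f$ on $\{y\le y_k\}$. It is determined before $n_k$ is chosen. At sample size $n_k$, the bias has the following contributions:

- The slab $y\in J_k$ contributes at least $cl_k\rho_k^{1+3\gamma}-C\rho_k^2$, by (A.7). The error accounts for points within $C_0h$ of its boundary.
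- The earlier slabs contribute $O\{(1+N_k)\rho_k^2\}$, because $|\ell_u|\lesssim N_kh^2$ away from the boundary of their union.
- The later slabs have total width at most $2\rho_k$ and contribute $O(\rho_k^2)$.
- The remaining region contributes $O(\rho_k^2)$, because $\ell_u=0$ away from its boundary.

Since $3\gamma<1$, we can choose $n_k$ so large that $\lambda_k$ exists and
$$cl_k\rho_k^{1+3\gamma}-C(1+N_k)\rho_k^2\ge\rho_k^{1+3\gamma+1/k}.$$
This proves the bias bound. For $d=3$, fixed $M$ and $\gamma<1/6$, the bias times $\sqrt{n_k}$ diverges, while the variance is $O(1/n_k)$. □

**Proof of Proposition 3.5.** Let the control covariates be uniform on $[0,1]^2$, with $r_X=r_*$ and $m_0(X)=X_2$. The exact propensity logit is $X_1$ plus a constant.

Let the prognostic candidate equal $X_2$, except that the intervals $[0,\eta_0\rho]$ and $[\frac12,\frac12+\eta_0\rho]$ are exchanged by translation. The control scores remain uniform, the prognostic error is of order $\rho^{1/2}$, and
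$$\mu=g_*+\tfrac12\mathbf 1\{y\le\eta_0\rho\}-\tfrac12\mathbf 1\{0\le y-\tfrac12\le\eta_0\rho\}.$$
Reflection in $y=1/2$ gives $B(r_*,g_*)=0$. By Lemma A.6, the first strip contributes at most $-c\rho$ and the second contributes $O(\rho^2)$. Theorem 3.1 gives the matching upper bound $O(\rho)$. The claim follows because $\sqrt n\,\rho=\sqrt M$. □
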